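# A SHORT CONVERGENCE PROOF FOR A PROJECTED SUBGRADIENT METHOD FOR NONCONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Damos uma demonstração curta de que o método de subgradiente projetado de Da Cruz Neto, Santos, Scheimberg e Souza converge para uma solução do problema de equilíbrio em $\mathbb{R}^n$. As hipóteses são as originais: existência de solução, pseudomonotonicidade, uma condição de paramonotonicidade, semicontinuidade superior no primeiro argumento, subgradientes de Gutiérrez limitados e passos não somáveis de quadrado somável. Acrescentamos uma coordenada a cada iterada e obtemos o limite por uma única aplicação do teorema de Weierstrass.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Subgradiente de Gutiérrez, Convergência das Iteradas.

**ABSTRACT**

We give a short proof that the projected subgradient method of Da Cruz Neto, Santos, Scheimberg and Souza converges to a solution of the equilibrium problem in $\mathbb{R}^n$. The hypotheses are the original ones: existence of a solution, pseudomonotonicity, a paramonotonicity condition, upper semicontinuity in the first argument, bounded Gutiérrez subgradients, and steps that are square summable but not summable. We append one coordinate to each iterate and obtain the limit from a single application of Weierstrass' theorem.

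**KEYWORDS.** Equilibrium Problem, Gutiérrez Subgradient, Convergence of Iterates.

## 1. Introduction

Throughout, $C\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and the bifunction $f:\mathbb{R}^n\times\mathbb{R}^n\to(-\infty,+\infty]$ is finite on $C\times C$, with $f(x,x)=0$ for $x\in C$. The *equilibrium problem* (see Blum and Oettli (1994)) is

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

Its solution set is written $S^*$.

Santos and Scheimberg (2011) studied a projected subgradient method for (EP) with $f(x,\cdot)$ convex. Da Cruz Neto, Santos, Scheimberg and Souza, cited below as CSSS, treated essentially quasiconvex, Lipschitz functions $f(x,\cdot)$. Their main result, Theorem 4, states that the iterates converge to a solution under assumptions A1–A4 below. This is the theorem we reprove.

The proof in CSSS follows a scheme familiar from convex minimization, see Correa and Lemaréchal (1993) and Alber et al (1998). The same scheme is used for related equilibrium methods by Muu et al (2018, Theorem 1) and Yen and Muu (2019, Theorem 3.7(b)). After a one-step estimate, it has four stages:

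1. A result on quasi-Fejér sequences, such as that of Iusem et al (1994), controls the distances to the solutions.
2. A residual is shown to vanish along a subsequence.
3. A convergent subsequence of that subsequence is extracted, and its limit is shown to be a solution.
4. The quasi-Fejér result transfers convergence to the whole sequence.

We replace this scheme by one maximization. Let $r_k$ be the sum of the squared step parameters from iteration $k$ on, and fix a solution $z$. We maximize $f(x,z)-r$ over the closure of the set of pairs $(x^k,r_k)$. The maximizer turns out to be $(\bar x,0)$, where $\bar x$ is both a solution and the limit of the iterates. The proof needs no theorem on quasi-Fejér or perturbed monotone sequences, no upper limits and no subsequences.

Several ingredients are borrowed. The one-step estimate is the usual one for subgradient methods, and A2 and A3 are used to recognize a solution exactly as in CSSS. Compensating summable errors by their sums is the classical device behind the lemma of Robbins and Siegmund (1971), see also Combettes (2001). Our contribution is to use the tail $r_k$ as a coordinate in the compactness argument, which we have not seen done elsewhere.

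Section 2 collects the definitions and background facts. Section 3 states the method and proves the theorem.

## 2. Preliminaries

The convergence proof uses two textbook facts. The first is that the orthogonal projection $\Pi_C$ onto $C$ satisfies

$$\|\Pi_C(x)-u\|\le\|x-u\|\qquad(x\in\mathbb{R}^n,\ u\in C). \tag{2}$$

The second is Weierstrass' theorem: a real-valued upper semicontinuous function attains its maximum on a nonempty compact set.

**Definition 1** For $x\in C$, the *Gutiérrez subdifferential* $\partial_2^Gf(x,x)$ consists of the vectors $\eta\in\mathbb{R}^n$ such that, for all $y\in\mathbb{R}^n$,

$$f(x,y)\le0\ \Longrightarrow\ \langle\eta,y-x\rangle\le f(x,y). \tag{3}$$

**Definition 2** A real function on $\mathbb{R}^n$ is *essentially quasiconvex* if its sublevel sets are convex and it has no local minimizers other than global ones.

The next fact is known, see Plastria (1985), Xu et al (1999) and Section 2 of CSSS. It shows that the method can be run, and it is not used in the convergence proof.

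**Proposition 1** *Let $x\in C$. If $f(x,\cdot)$ is real-valued, essentially quasiconvex and Lipschitz with constant $L$ on $\mathbb{R}^n$, then $\partial_2^Gf(x,x)$ contains a vector of norm at most $L$.*

**Proof:** If $T=\{y:f(x,y)<0\}$ is empty, take $\eta=0$. Otherwise $T$ is open, convex and does not contain $x$, so some unit vector $v$ satisfies $\langle v,y-x\rangle<0$ for all $y\in T$. Let $f(x,y)\le0$ and put $s=\langle v,y-x\rangle$. The point $y$ lies in the closure of $T$, since otherwise it would be a local, nonglobal minimizer of $f(x,\cdot)$. Hence $s\le0$. As $y-sv\notin T$, we get $0\le f(x,y-sv)\le f(x,y)-Ls$. This is (3) for $\eta=Lv$. ■

## 3. The Algorithm and Its Convergence Analysis

### 3.1. The Projected Subgradient Method (PSM)

The data are constants $\gamma>0$ and $L\ge0$, and numbers $\beta_k\ge0$ with

$$\sum_k\beta_k=+\infty,\qquad\sum_k\beta_k^2<+\infty. \tag{4}$$

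**Step 0:** Start from any $x^0\in C$, with $k=0$.

**Step 1:** Pick $\eta^k\in\partial_2^Gf(x^k,x^k)$ with $\|\eta^k\|\le L$. Terminate if $\eta^k=0$.

**Step 2:** Put

$$\alpha_k=\frac{\beta_k}{\max\{\gamma,\|\eta^k\|\}},\qquad x^{k+1}=\Pi_C\big(x^k-\alpha_k\eta^k\big), \tag{5}$$

increase $k$ by one and return to Step 1.

If the method terminates, (3) with $\eta=0$ rules out $f(x^k,y)<0$, so $x^k\in S^*$. If it does not, then (4) and the bound $\alpha_k\ge\beta_k/\max\{\gamma,L\}$ give the second of the relations

$$\alpha_k\|\eta^k\|\le\beta_k,\qquad\sum_k\alpha_k=+\infty, \tag{6}$$

and the first is immediate from (5).

### 3.2. Convergence Analysis

The assumptions are those of CSSS.

**A1.** $S^*\neq\emptyset$.

**A2.** (Pseudomonotonicity) If $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**A3.** (Paramonotonicity) If $z\in S^*$, $x\in C$ and $f(x,z)=f(z,x)=0$, then $x\in S^*$.

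**A4.** For each $u\in C$, the function $f(\cdot,u)$ is upper semicontinuous.

**Theorem 1** (CSSS, Theorem 4) *Under A1–A4, every infinite sequence $\{x^k\}$ produced by PSM converges to a point of $S^*$.*

**Proof:** Put

$$r_k=\sum_{j\ge k}\beta_j^2,\qquad V_k(u)=\|x^k-u\|^2+r_k.$$

Let $u\in S^*$. By A2, $f(\cdot,u)\le0$ on $C$, so (3) applies with $x=x^k$ and $y=u$. Together with (2) and (6), it gives

$$\|x^{k+1}-u\|^2\le\|x^k-u-\alpha_k\eta^k\|^2\le\|x^k-u\|^2+2\alpha_kf(x^k,u)+\beta_k^2.$$

Adding $r_{k+1}=r_k-\beta_k^2$ yields

$$V_{k+1}(u)\le V_k(u)+2\alpha_kf(x^k,u)\le V_k(u)\qquad(u\in S^*). \tag{7}$$

Fix $z\in S^*$, by A1, and let $K\subseteq C\times[0,\infty)$ be the closure of $\{(x^k,r_k):k\ge0\}$. It is compact because $V_k(z)\le V_0(z)$. By A4, the function $f(x,z)-r$ attains its maximum $\mu$ over $K$ at some point $(\bar x,\bar r)$.

If $\mu<0$, then $f(x^k,z)\le\mu+r_k\le\mu/2$ for all large $k$. Then (7) and $\sum\alpha_k=+\infty$ force $V_k(z)\to-\infty$, although $V_k(z)\ge0$. So $\mu\ge0$, and therefore

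$$0\le\bar r\le f(\bar x,z)\le0.$$

Thus $\bar r=0$ and $f(\bar x,z)=0$. Now $f(z,\bar x)\le0$ by A2, and $f(z,\bar x)\ge0$ because $z\in S^*$. Hence $\bar x\in S^*$ by A3.

By (7), $V_k(\bar x)$ is nonincreasing. Its infimum is $0$ because $(\bar x,0)\in K$. Hence $\|x^k-\bar x\|^2\le V_k(\bar x)\to0$. ■

**Remark 1** The extra coordinate does two jobs. It absorbs the errors $\beta_k^2$, so that (7) is an exact monotonicity statement. It also separates cluster points from points that are merely visited: every $r_k$ is positive, so $(x,0)\in K$ exactly when $x$ is a cluster point of $\{x^k\}$. This is why one maximization can stand in for the quasi-Fejér theorem, the upper-limit theorem and the subsequence argument of CSSS (their Proposition 3, Corollary 1, Theorem 3 and the extraction in Theorem 4).

**Remark 2** CSSS also list parameters $\epsilon_k\ge0$ with $\sum\beta_k\epsilon_k<+\infty$, which do not enter their iteration. The proof above allows them as errors in the subgradients. Suppose $\|\eta^k\|\le L$, but only $\langle\eta^k,y-x^k\rangle\le f(x^k,y)+\epsilon_k$ is required whenever $f(x^k,y)\le0$. Take $r_k=\sum_{j\ge k}(\beta_j^2+2\alpha_j\epsilon_j)$, which is finite because $\alpha_j\le\beta_j/\gamma$. Then (7) still holds and the rest of the proof is unchanged. So, under A1–A4, infinite runs of this inexact method also converge to a solution.

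## References

**Alber, Ya. I., Iusem, A. N. and Solodov, M. V.** (1998), On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, 23-35.

**Blum, E. and Oettli, W.** (1994), From optimization and variational inequalities to equilibrium problems, *The Mathematics Student*, 63, 123-145.

**Combettes, P. L.** (2001), Quasi-Fejérian analysis of some optimization algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 115-152.

**Correa, R. and Lemaréchal, C.** (1993), Convergence of some algorithms for convex minimization, *Mathematical Programming*, 62, 261-275.

**Da Cruz Neto, J. X., Santos, P. S. M., Scheimberg, S. and Souza, S. S.** (CSSS), A subgradient projected algorithm for nonconvex equilibrium problems.

**Iusem, A. N., Svaiter, B. F. and Teboulle, M.** (1994), Entropy-like proximal methods in convex programming, *Mathematics of Operations Research*, 19(4), 790-814.

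**Muu, L. D., Duc, P. M. and Le, X. T.** (2018), Splitting gradient algorithms for solving monotone equilibrium problems, arXiv:1804.10372.

**Plastria, F.** (1985), Lower subdifferentiable functions and their minimization by cutting planes, *Journal of Optimization Theory and Applications*, 46(1), 37-53.

**Robbins, H. and Siegmund, D.** (1971), A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 233-257.

**Santos, P. S. M. and Scheimberg, S.** (2011), An inexact subgradient algorithm for equilibrium problems, *Computational & Applied Mathematics*, 30, 91-107.

**Xu, H., Rubinov, A. M. and Glover, B. M.** (1999), Strict lower subdifferentiability and applications, *Journal of the Australian Mathematical Society, Series B*, 40, 379-391.

**Yen, L. H. and Muu, L. D.** (2019), A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181.
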